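# A Short Convergence Proof for Linear $Q$-Learning with a Target Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapping from off-policy data can make approximate value estimates diverge. Zhang, Yao, and Whiteson (2021) proved a general convergence theorem for target networks. From it they deduced that ridge-regularized linear $Q$-learning with a target network converges almost surely under a changing behavior policy. In this paper we give short, self-contained proofs of both theorems at full strength. We measure the main network and the target network directly against their common limit. One differential Bellman equation, solved at that limit, handles the Markovian noise, and two scalar inequalities finish the proof. No ODE or two-timescale tracking theorem is involved. The argument also gives an explicit bound on the features that does not shrink as the projection balls grow, and it shows that the projections and the separation of timescales can be dropped.

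## 1. Introduction

Off-policy data, function approximation, and bootstrapping are each useful in reinforcement learning, but together they can destabilize learning. This combination is known as the deadly triad (Sutton & Barto, 2018). Linear $Q$-learning has all three ingredients and diverges on the example of Baird (1995). A common practical remedy is to bootstrap from a lagging copy of the weights, called a target network (Mnih et al., 2015; Lillicrap et al., 2016).

Zhang et al. (2021) put this remedy on a rigorous footing in two steps. Their Theorem 1 says that a target network converges whenever the main network tracks a contractive function of it. Their Theorem 4, the headline result, removes this hypothesis for linear $Q$-learning with ridge regularization, sufficiently small features, and a behavior policy that depends on the target network.

The first step is proved by the ODE method (Borkar, 2009), after an analysis of the directional derivative of a projection. The second holds most of the difficulty. It invokes a tracking theorem of Konda (2002), whose nine hypotheses include bounded and Lipschitz solutions to a parameterized family of Poisson equations. It then needs Lipschitz estimates for stationary distributions and regression solutions, and it identifies the limit with Brouwer's theorem.

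We reprove both results. *First*, we note that the general theorem follows from one scalar recursion (Section 3). This part is a classical argument about averaged iterations. *Second*, and this is our main contribution, we prove the $Q$-learning theorem without any tracking result (Section 4). Let $W$ and $\Theta$ be the limiting errors of the main and target networks. Ridge regularization gives $W\le\kappa\Theta$ for some $\kappa<1$, and averaging gives $\Theta\le W$. Since $\Theta$ is finite, both errors vanish.

## 2. Background

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. Consider a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $p$, reward function $r$, and discount factor $\gamma\in[0,1)$. Put $\mathcal Y\doteq\mathcal S\times\mathcal A$, $Y_t\doteq(S_t,A_t)$, $R_{t+1}\doteq r(Y_t)$, and $r_{\max}\doteq\max_y|r(y)|$.

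For a function $f:\mathcal Y\to\mathbb R^K$, a matrix $M$ indexed by $\mathcal Y$, and a distribution $d$ on $\mathcal Y$, let

$$\|f\|_\infty\doteq\max_y\|f(y)\|,\qquad (Mf)(y)\doteq\sum_{y'}M(y,y')f(y'),\qquad d^\top f\doteq\sum_y d(y)f(y).$$

With $\|M\|_\infty$ the largest absolute row sum, we have $\|Mf\|_\infty\le\|M\|_\infty\|f\|_\infty$ and $\|d^\top f\|\le\|f\|_\infty$. We identify a vector in $\mathbb R^K$ with the corresponding constant function on $\mathcal Y$.

**Features.** Action values are approximated by $x(y)^\top w$ with $w\in\mathbb R^K$. The matrix $X$ has rows $x(y)^\top$, and $X_s$ consists of its rows at state $s$. Define

$$x_t\doteq x(Y_t),\qquad c\doteq\max_y\|x(y)\|\le\|X\|,\qquad V_w(s)\doteq\max_a x(s,a)^\top w .$$

A maximum of $c$-Lipschitz functions is $c$-Lipschitz, so

$$|V_w(s)-V_u(s)|\le c\|w-u\|. \tag{1}$$

**Tools.** Beyond elementary linear algebra, we use only the following textbook facts.

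- A contraction of a nonempty closed subset of $\mathbb R^K$ into itself has a unique fixed point (Banach).
- The Euclidean projection onto a closed ball is nonexpansive.
- A finite irreducible stochastic matrix $P$ has a unique stationary distribution, and $Pv=v$ only for constant $v$.
- A martingale that is bounded in $L^2$ converges almost surely.
- If $\alpha_t\downarrow0$ and $\sum_t u_t$ has bounded partial sums, then $\sum_t\alpha_tu_t$ converges (Dirichlet's test).

## 3. Analysis of the Target Network

Let $\Gamma_{B_i}$ be the projection onto the ball $B_i\doteq\{u\in\mathbb R^K:\|u\|\le R_{B_i}\}$. Zhang et al. (2021) move the target network $\theta$ toward the main network $w$ by

$$\theta_{t+1}\doteq\Gamma_{B_1}\big(\theta_t+\beta_t(\Gamma_{B_2}(w_t)-\theta_t)\big). \tag{2}$$

**Assumption 3.1.** The sequence $\{\beta_t\}$ is deterministic, $\beta_t\in[0,1]$ for all large $t$, and $\sum_t\beta_t=\infty$.

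**Assumption 3.2.** Almost surely $\|w_t-w^*(\theta_t)\|\to0$, where $w^*:\mathbb R^K\to\mathbb R^K$ is a contraction in $\|\cdot\|$ with $\sup_\theta\|w^*(\theta)\|<R_{B_2}<R_{B_1}<\infty$.

**Theorem 1** (Target network). *Under Assumptions 3.1 and 3.2, if $\{\theta_t\}$ follows (2), then $\theta_t$ and $w_t$ both converge almost surely to the unique fixed point $\theta^*$ of $w^*$.*

The proof is in Section A.1. This contains Theorem 1 of Zhang et al. (2021): Assumption 3.2 collects their Assumptions 3.2–3.4, and Assumption 3.1 is weaker than their condition on $\{\beta_t\}$.

The only property of (2) that we need is the following, which is proved in Section A.2.

**Lemma 1.** *If $u\in B_2\subseteq B_1$ and $\beta_t\in[0,1]$, then*

$$\|\theta_{t+1}-u\|\le(1-\beta_t)\|\theta_t-u\|+\beta_t\|w_t-u\|. \tag{3}$$

## 4. Application to Off-Policy Control

We now study Algorithm 3 of Zhang et al. (2021), restated below. Their pseudocode conditions $A_{t+1}$ on $S_t$; we use $S_{t+1}$, as their proof does.

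> **Algorithm 1** (Regularized linear $Q$-learning with a target network)
>
> Fix $\eta>0$, $w_0$, $\theta_0\in B_1$, and $S_0$, and draw $A_0\sim\mu_{\theta_0}(\cdot|S_0)$. For $t=0,1,\dots$:
>
> 1. Draw $S_{t+1}\sim p(\cdot|S_t,A_t)$ and $A_{t+1}\sim\mu_{\theta_t}(\cdot|S_{t+1})$.
> 2. Set $w_{t+1}\doteq w_t+\alpha_t\big(R_{t+1}+\gamma V_{\theta_t}(S_{t+1})-x_t^\top w_t\big)x_t-\alpha_t\eta w_t$.
> 3. Compute $\theta_{t+1}$ from (2).

Let $\mathcal F_t\doteq\sigma(w_0,\theta_0,Y_0,\dots,Y_t)$. Both $w_t$ and $\theta_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the pair $Y_{t+1}$ has law $P_{\theta_t}(Y_t,\cdot)$, where

$$P_\theta\big((s,a),(s',a')\big)\doteq p(s'|s,a)\,\mu_\theta(a'|s').$$

**Assumption 4.1.** The rates $\alpha_t>0$ are deterministic and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

**Assumption 4.2.** Every $P_\theta$ is irreducible. We write $d_\theta$ for its stationary distribution.

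**Assumption 4.3.** We have $\mu_\theta(\cdot|s)=\psi_s(X_s\theta)$ for fixed maps $\psi_s$ satisfying $\|\psi_s(q)-\psi_s(q')\|_1\le L\|q-q'\|_\infty$.

The constant $L$ may be arbitrarily large. Assumption 4.3 gives

$$\|P_w-P_u\|_\infty\le Lc\,\|w-u\|. \tag{4}$$

Our bound on the features involves one further constant, taken from the chain at $\theta=0$:

$$N_0\doteq I-P_0+\mathbf 1d_0^\top,\qquad H\doteq\|N_0^{-1}\|_\infty .$$

To see that the inverse exists, suppose $N_0v=0$. Then $d_0^\top v=d_0^\top N_0v=0$, so $v=P_0v$. Thus $v$ is constant with mean zero, and $v=0$. Neither $L$ nor $H$ depends on $X$.

**Theorem 2** ($Q$-learning). *Let Assumptions 3.1 and 4.1–4.3 hold, let $0<R_{B_2}\le R_{B_1}<\infty$, and put*

$$C_0\doteq\min\left\{\frac12\sqrt{\frac{\eta}{1+LHr_{\max}}},\ \frac{\eta R_{B_2}}{2r_{\max}}\right\},$$

*where the second entry is $\infty$ if $r_{\max}=0$. Suppose $c\le C_0$, which holds in particular when $\|X\|<C_0$. Then the equation*

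$$\big(X^\top D_w(I-\gamma P_{\pi_w})X+\eta I\big)w-X^\top D_wr=0 \tag{5}$$

*has exactly one solution $w_\eta$ in $\mathbb R^K$. This solution lies in $B_2$, and the iterates of Algorithm 1 satisfy*

$$\lim_{t\to\infty}w_t=\lim_{t\to\infty}\theta_t=w_\eta\quad\text{almost surely.}$$

*Here $D_w\doteq\operatorname{diag}(d_w)$, and $P_{\pi_w}$ is the state-action transition matrix of a policy that is greedy for $Xw$.*

The proof is in Section A.3. Theorem 2 contains Theorem 4 of Zhang et al. (2021), because their Assumptions 3.1, 3.5, 5.1, and 5.2 imply our four assumptions and their radii are among ours. It is stronger in two respects.

*First*, it assumes less. The columns of $X$ may be dependent, and nothing is asked of the closure of $\{P_\theta\}$. No relation between $\alpha_t$ and $\beta_t$ is imposed. In particular, a constant $\beta_t\in(0,1]$ is allowed, and so is periodic copying, where $\beta_t\in\{0,1\}$.

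*Second*, our $C_0$ is nondecreasing in the radii. The constant in the original proof is $O(1/R_{B_1})$, which its authors single out as a limitation. Their theorem asserts only that some $C_0$ exists, and we do not claim that ours is larger for every choice of parameters.

The proof rests on two lemmas. To state them, define the expected update at $y$,

$$f_w(y)\doteq\Big(r(y)+\gamma\sum_{s'}p(s'|y)V_w(s')-x(y)^\top w\Big)x(y).$$

Equation (5) then reads $\eta w=d_w^\top f_w$. Also define

$$R_0\doteq\frac{2c\,r_{\max}}{\eta},\qquad \ell\doteq4c^2LHr_{\max},\qquad\kappa\doteq\frac{2c^2+\ell}{\eta}.$$

The condition $c\le C_0$ says exactly that $R_0\le R_{B_2}$ and

$$4c^2+\ell\le\eta. \tag{6}$$

Note that (6) implies $\kappa<1$.

**Lemma 2.** *Under Assumptions 4.2 and 4.3 and condition (6), equation (5) has a unique solution $w_\eta\in\mathbb R^K$, and $\|w_\eta\|\le R_0$. Moreover, there is a function $v:\mathcal Y\to\mathbb R^K$ such that*

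$$v-P_{w_\eta}v=f_{w_\eta}-\eta w_\eta,\qquad \|(P_\theta-P_{w_\eta})v\|_\infty\le\ell\,\|\theta-w_\eta\|\quad\text{for all }\theta. \tag{7}$$

The equality in (7) is the Poisson equation, or differential Bellman equation, of the limiting behavior policy. We use this one function $v$ along the whole trajectory, although the data come from $\mu_{\theta_t}$. By the inequality in (7), the mismatch costs at most $\ell\|\theta_t-w_\eta\|$. This has the same form as the error from bootstrapping with $\theta_t$, and the ridge term absorbs the two together. The speed at which $\theta_t$ moves therefore never enters.

**Lemma 3.** *Let Assumptions 4.1–4.3 and condition (6) hold. Run steps 1 and 2 of Algorithm 1 with any $\{\mathcal F_t\}$-adapted sequence $\{\theta_t\}$. Almost surely, there is a sequence $\tau_t\to0$ such that $z_t\doteq w_t-w_\eta+\tau_t$ satisfies, for all large $t$,*

$$\|z_{t+1}\|\le(1-\eta\alpha_t)\|z_t\|+\eta\alpha_t\big(\kappa\|\theta_t-w_\eta\|+2\|\tau_t\|\big). \tag{8}$$

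Both lemmas are proved in Section B. Since Lemma 3 does not refer to (2), it applies to other target updates too.

**Corollary 1.** *Under Assumptions 3.1 and 4.1–4.3 and condition (6), $w_t\to w_\eta$ almost surely if (2) is replaced by either*

*(i) the unprojected update $\theta_{t+1}\doteq\theta_t+\beta_t(w_t-\theta_t)$, or*

*(ii) the choice $\theta_t\doteq w_t$, that is, no target network.*

The proof is in Section A.4.

## 5. Discussion and Related Work

Corollary 1(ii) shows that under (6) the ridge term alone secures convergence, even with a changing behavior policy. Our argument says nothing about what a target network achieves when (6) fails, for instance at $\eta=0$. It also does not control the bias of $w_\eta$, and the bias caused by regularization can be large (Manek & Kolter, 2022). We have not treated the other four applications in Zhang et al. (2021), namely their Theorems 2, 3, 5, and 6.

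The closest later work is by Lim & Lee (2024). They prove convergence of regularized linear $Q$-learning without a target network, and they obtain uniqueness in the whole space from Banach's theorem. Their samples come from a fixed distribution, and their proof combines the ODE method with switched comparison systems. Yang et al. (2026) give finite-time bounds for periodic regularized $Q$-learning without projections, and Chen et al. (2022) do so for a target network with truncation. Lee & He (2019) analyze averaged targets for policy evaluation. Lee (2026) studies periodic and soft targets through the joint spectral radius, mainly for deterministic dynamics.

For changing behavior policies, Liu et al. (2025) show that unregularized linear $Q$-learning converges to a bounded set. Nanda & Chen (2025) and Singh et al. (2026) analyze $Q$-learning with time-varying policies through sensitivity bounds for solutions of Poisson equations; Carè et al. (2019) study such bounds in general. Our proof never compares two of these solutions. It is asymptotic, however, and provides no rate.

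The individual devices we use are known:

- Theorem 1 is an instance of the iteration of Mann (1953) with errors (cf. Liu, 1995), and Lemma 4 below is standard in that literature (e.g., Xu, 2002).
- Splitting Markovian noise into a martingale part and a telescoping part is the method of Benveniste et al. (1990).
- Adding the tail of the noise series to the iterate is the perturbed-state device described by Kushner & Yin (2003).
- The matrix $N_0^{-1}$ is the fundamental matrix of Kemeny & Snell (1960), and the identity (11) below is in the style of Schweitzer (1968).
- Treating a change of policy as a Lipschitz perturbation is familiar from SARSA (Perkins & Precup, 2002; Melo et al., 2008; Zou et al., 2019).
- The final comparison of two limiting errors is a small-gain argument (cf. Jiang et al., 1994).

Our contribution is to center these devices at $w_\eta$, which makes the tracking step unnecessary.

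## 6. Conclusion

We gave elementary proofs of the target network theorem and the $Q$-learning theorem of Zhang et al. (2021), under weaker assumptions and with an explicit constant. The only probabilistic step is the convergence of one martingale. A natural next question is whether an equally short argument works for ridge weights too small to satisfy (6).

## A. Convergence of Target Networks

The arguments in this section are pathwise. They use Lemma 4 of Section C, which bounds the limit superior of a running average by that of its input.

### A.1. Proof of Theorem 1

Let $\rho<1$ be the contraction factor of $w^*$, and let $\varepsilon_t\doteq\|w_t-w^*(\theta_t)\|$, so that $\varepsilon_t\to0$ almost surely. Since $\theta^*=w^*(\theta^*)$, we have $\theta^*\in B_2$ and

$$\|w_t-\theta^*\|\le\rho\|\theta_t-\theta^*\|+\varepsilon_t .$$

Substituting this into (3) gives, for large $t$,

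$$\|\theta_{t+1}-\theta^*\|\le\big(1-(1-\rho)\beta_t\big)\|\theta_t-\theta^*\|+(1-\rho)\beta_t\,\frac{\varepsilon_t}{1-\rho}.$$

Lemma 4 yields $\theta_t\to\theta^*$. The first inequality then yields $w_t\to\theta^*$. ∎

### A.2. Proof of Lemma 1

Both projections are nonexpansive and fix $u$. Hence

$$\|\theta_{t+1}-u\|\le\big\|(1-\beta_t)(\theta_t-u)+\beta_t(\Gamma_{B_2}(w_t)-u)\big\|\le(1-\beta_t)\|\theta_t-u\|+\beta_t\|w_t-u\|.\qquad∎$$

### A.3. Proof of Theorem 2

Lemma 2 provides the unique solution $w_\eta$, and $w_\eta\in B_2$ because $R_0\le R_{B_2}$. On the almost sure event of Lemma 3, put

$$W\doteq\limsup_t\|w_t-w_\eta\|=\limsup_t\|z_t\|,\qquad\Theta\doteq\limsup_t\|\theta_t-w_\eta\| .$$

Lemma 4 applied to (3) and to (8) gives

$$\Theta\le W\le\kappa\Theta .$$

Since $\theta_t\in B_1$, the number $\Theta$ is finite. As $\kappa<1$, we conclude that $\Theta=W=0$. ∎

### A.4. Proof of Corollary 1

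(i) Inequality (3) now holds for every $u$ by the triangle inequality, so Section A.3 applies once $\Theta<\infty$. Choose $T$ such that for all $t\ge T$, inequality (8) holds and $\eta\alpha_t,\beta_t,\|\tau_t\|\in[0,1]$. Let

$$m\doteq\max\{\|z_T\|,\ \|\theta_T-w_\eta\|,\ 3/(1-\kappa)\},$$

so that $\kappa(m+1)+2\le m$. By (8) and (3), the two bounds $\|z_t\|\le m$ and $\|\theta_t-w_\eta\|\le m+1$ pass from $t$ to $t+1$. They hold at $T$, so $\Theta\le m+1$.

(ii) Here $\|\theta_t-w_\eta\|\le\|z_t\|+\|\tau_t\|$, so (8) gives

$$\|z_{t+1}\|\le\big(1-(1-\kappa)\eta\alpha_t\big)\|z_t\|+3\eta\alpha_t\|\tau_t\| .$$

Lemma 4 yields $z_t\to0$, and hence $w_t\to w_\eta$. ∎

## B. Convergence of Main Networks

### B.1. Proof of Lemma 2

The solutions of (5) are the fixed points of $\Phi(w)\doteq d_w^\top f_w/\eta$. The definition of $f_w$ and (1) give

$$\|f_0\|_\infty\le c\,r_{\max},\qquad\|f_w-f_u\|_\infty\le2c^2\|w-u\|. \tag{9}$$

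Fix $u$ with $\|u\|\le R_0$, and let $w\in\mathbb R^K$ be arbitrary. By (9) and (6),

$$\|f_u\|_\infty\le c\,r_{\max}+2c^2R_0\le2c\,r_{\max},$$

so $\|\Phi(u)\|\le R_0$.

By (4) and (6), $H\|P_u-P_0\|_\infty\le HLcR_0=\ell/(2\eta)\le1/2$. The Neumann series therefore shows that

$$N_u\doteq I-P_u+\mathbf 1d_0^\top=N_0-(P_u-P_0)$$

is invertible, with $\|N_u^{-1}\|_\infty\le2H$. Put $v_u\doteq N_u^{-1}f_u$, so that $\|v_u\|_\infty\le4Hc\,r_{\max}$. Since $d_u^\top N_u=d_0^\top$, we have $d_0^\top v_u=d_u^\top f_u=\eta\Phi(u)$. The equation $N_uv_u=f_u$ and the bound (4) now give

$$v_u-P_uv_u=f_u-\eta\Phi(u),\qquad\|(P_w-P_u)v_u\|_\infty\le\ell\|w-u\|. \tag{10}$$

Apply $d_w^\top$ to the equality in (10) and use $d_w^\top=d_w^\top P_w$. This gives $d_w^\top f_u-\eta\Phi(u)=d_w^\top(P_w-P_u)v_u$, and hence

$$\eta\big(\Phi(w)-\Phi(u)\big)=d_w^\top(f_w-f_u)+d_w^\top(P_w-P_u)v_u . \tag{11}$$

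By (9) and (10), it follows that $\|\Phi(w)-\Phi(u)\|\le\kappa\|w-u\|$.

Thus $\Phi$ is a contraction of the closed ball of radius $R_0$ into itself, and it has a fixed point $w_\eta$ there. Because $w$ was arbitrary, the last inequality with $u=w_\eta$ excludes any other fixed point in $\mathbb R^K$. Finally, (10) with $u=w_\eta$ is (7). ∎

### B.2. Proof of Lemma 3

Take $v$ from Lemma 2. Define the sampled update at the solution and the policy mismatch by

$$g_t\doteq\big(R_{t+1}+\gamma V_{w_\eta}(S_{t+1})-x_t^\top w_\eta\big)x_t-\eta w_\eta,\qquad h_t\doteq\big((P_{\theta_t}-P_{w_\eta})v\big)(Y_t).$$

Both are bounded by deterministic constants, since $g_t$ takes finitely many values and $\|h_t\|\le2\|v\|_\infty$.

We first show that $\sum_t\alpha_t(g_t-h_t)$ converges almost surely. By (7) and the sampling rule,

$$\mathbb E[g_t\mid\mathcal F_t]=f_{w_\eta}(Y_t)-\eta w_\eta=v(Y_t)-(P_{w_\eta}v)(Y_t),\qquad\mathbb E[v(Y_{t+1})\mid\mathcal F_t]=(P_{\theta_t}v)(Y_t).$$

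Hence

$$M_{t+1}\doteq g_t-h_t+v(Y_{t+1})-v(Y_t)$$

is a bounded martingale difference sequence. As $\sum_t\alpha_t^2<\infty$, the partial sums of $\sum_t\alpha_tM_{t+1}$ are bounded in $L^2$ and converge almost surely. The series $\sum_t\alpha_t\big(v(Y_{t+1})-v(Y_t)\big)$ converges by Dirichlet's test. Subtracting the two series proves the claim.

Fix a sample path on which the series converges, and let

$$\tau_t\doteq\sum_{k\ge t}\alpha_k(g_k-h_k),$$

so that $\tau_t\to0$. Put $G_t\doteq x_tx_t^\top+\eta I$ and $\Delta_t\doteq V_{\theta_t}(S_{t+1})-V_{w_\eta}(S_{t+1})$. Step 2 of Algorithm 1 reads

$$w_{t+1}-w_\eta=(I-\alpha_tG_t)(w_t-w_\eta)+\alpha_t(\gamma\Delta_tx_t+g_t).$$

Adding $\tau_{t+1}=\tau_t-\alpha_t(g_t-h_t)$ cancels $g_t$ and leaves

$$z_{t+1}=(I-\alpha_tG_t)z_t+\alpha_t(\gamma\Delta_tx_t+h_t+G_t\tau_t). \tag{12}$$

The matrix $G_t$ is symmetric, with eigenvalues in $[\eta,\eta+c^2]\subseteq[\eta,2\eta]$. So $\|G_t\tau_t\|\le2\eta\|\tau_t\|$, and $\|I-\alpha_tG_t\|\le1-\eta\alpha_t$ as soon as $2\eta\alpha_t\le1$. By (1) and (7),

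$$\|\gamma\Delta_tx_t+h_t\|\le(c^2+\ell)\|\theta_t-w_\eta\|\le\eta\kappa\|\theta_t-w_\eta\| .$$

Taking norms in (12) gives (8). ∎

## C. Technical Lemma

**Lemma 4.** *Let $\{a_t\}$ and $\{b_t\}$ be nonnegative sequences, and let $\sum_t\lambda_t=\infty$. Suppose that for all large $t$,*

$$\lambda_t\in[0,1]\qquad\text{and}\qquad a_{t+1}\le(1-\lambda_t)a_t+\lambda_tb_t .$$

*Then $\limsup_ta_t\le\limsup_tb_t$.*

*Proof.* We may assume that $\limsup_tb_t$ is finite. Take any real $b>\limsup_tb_t$. From some time $T$ on, $a_{t+1}-b\le(1-\lambda_t)(a_t-b)$. Hence

$$a_t-b\le(a_T-b)\prod_{k=T}^{t-1}(1-\lambda_k).$$

The product tends to zero because $\sum_k\lambda_k=\infty$. Therefore $\limsup_ta_t\le b$. ∎
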